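\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\title{Optimal Mean-field Error Bounds for Opinion Dynamics\\ in Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Friedkin--Johnsen dynamics, each agent repeatedly averages an intrinsic opinion with the opinions of its neighbors. When the network is random, the expected stable opinion is often replaced by the stable opinion of a deterministic mean-field system. Guti\'errez-Ram\'irez, Salas, and Verdugo proved that the resulting $\ell_\infty$-error vanishes in Erd\H{o}s--R\'enyi graphs, provided that $np\gg\log(n)$ and the stubbornness of the agents is bounded away from zero.

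We remove both hypotheses: the error is at most $31/(np)$, however small the stubbornness values are, and this order is optimal. We then consider independent edges with arbitrary probabilities. If every agent has expected degree at least $d$ and stubbornness at least $1-\bar\alpha$, the error is $O(1/(d\sqrt{1-\bar\alpha}))$, with a constant that does not depend on the size or the structure of the network. A matching construction shows that the worst-case error vanishes precisely when $d^2(1-\bar\alpha)\to\infty$.
\end{abstract}

\section{Introduction}

Predicting the opinions that a population will settle on requires knowing who listens to whom, and this information is often available only in a statistical form. A standard way to study the problem is to draw a graph $G$ at random and to run an averaging process on it. We use the process of Friedkin and Johnsen \cite{FJ}, in the form studied by Ghaderi and Srikant \cite{GS}. Agent $i$ gives weight $\alpha_i$ to the average opinion of its neighbors, and gives the remaining weight $1-\alpha_i$, its \emph{stubbornness}, to its own intrinsic opinion. The process converges to a stable opinion $x(G,\infty)$.

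The vector $\E(x(G,\infty))$ is the natural input for a planner who optimizes an affine function of the opinions, but it is an average of matrix inverses over exponentially many graphs. Averaging the update matrix first gives a mean-field vector $\bar x(\infty)$, which requires solving a single linear system. Guti\'errez-Ram\'irez, Salas, and Verdugo \cite[Theorem 3.5]{GSV} justified this replacement in the Erd\H{o}s--R\'enyi graph $\mathbb G(n,p)$ by proving that
\begin{equation}\label{eq:old}
\|\E(x(G,\infty))-\bar x(\infty)\|_\infty\to0
\quad\text{if } np\gg\log(n)\text{ and }\max_i\alpha_i\le\bar\alpha
\end{equation}
for a fixed $\bar\alpha<1$. They left open the case of non-homogeneous edge probabilities.

The hypotheses in \eqref{eq:old} exclude sparse networks, and also populations in which a few leaders are followed by agents with almost no stubbornness. This leads to the question that we address: \emph{How much connectivity, homogeneity, and stubbornness does the mean-field approximation need?}

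\subsection{Our Contribution and Results}

We first show that in $\mathbb G(n,p)$ neither hypothesis of \eqref{eq:old} is needed. The error is at most $31/(np)$ for every $n$, every $p$, and every $\alpha\in[0,1)^n$, and the order $1/(np)$ is attained (Theorem \ref{thm:ER}). In particular, it vanishes whenever $np\to\infty$, even if the graph is typically disconnected. The proof, in Section \ref{sec:ER}, writes the error exactly in terms of the effects of single edges and bounds these effects by effective resistances.

We then answer the question of \cite{GSV} on non-homogeneous graphs. For arbitrary edge probabilities with minimum expected degree $d$, and for $\bar\alpha\ge1/2$, the worst-case error is
\[
\Theta\Big(\min\Big\{1,\frac{1}{d\sqrt{1-\bar\alpha}}\Big\}\Big)
\]
(Theorems \ref{thm:general} and \ref{thm:lower}). The upper bound involves neither $n$, nor the maximum degree, nor any expansion property. Stubbornness is therefore needed in general networks, and its critical scale is $d^{-2}$.

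The main difficulty is the dependence on $T=1/(1-\bar\alpha)$. The stable opinion is determined by a random walk of about $T$ steps. Comparing walks that do not repeat nodes gives an error $O(\ell^2/d)$ at length $\ell$, which is useful only up to length $\sqrt d$, whereas we need to reach length $d^2$. In Section \ref{sec:general} we instead interpolate between the expected graph and the random graph, and control the second derivatives with a version of Foster's theorem weighted by the Green function. The simpler comparison does extend the result of \cite{GSV} on analytic matrix functions to arbitrary edge probabilities, with rate $O(1/d)$ (Proposition \ref{prop:matrix}).

\subsection{Related Work}

The closest work is \cite{GSV}, from which we take the model and the error measure. Its proof bounds the error for each fixed power of the update matrix by $O(1/\log(n))$, and it states no rate for \eqref{eq:old}.

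Xing and Johansson \cite{XJ} compare gossip dynamics on a graph with independent edges to the dynamics on the expected graph, and Wang, Xing, and Johansson \cite{WXJ} do so for the Friedkin--Johnsen model. For a common stubbornness $\theta$ and expected degrees between $d>8\log(n)$ and $D$, the bound of \cite{WXJ} on the Euclidean distance has order $\|x(0)\|_2\,D^{3/2}\sqrt{\log(n)}/(\theta d^2)$. They also allow non-stubborn agents, if each has more than $8\log(n)$ stubborn neighbors in expectation. Andreou and Olvera-Cravioto \cite{AO} study directed block models with a fixed positive weight on external signals. They obtain a rate for degrees above a multiple of $\log(n)$, and convergence for each agent, without a rate, for any diverging degree. Related approximations are known for PageRank \cite{AKOR}. These works control the realized solution. We control its expectation, as in \cite{GSV}.

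Several of our tools are classical. The description of stable opinions by random walks and electrical networks appears in \cite{GS}; see \cite{LP} for the general theory. Identity \eqref{eq:exact} is a Bernoulli form of the integration by parts used for resolvents of random matrices \cite{KKP}. Differentiating a Green function with respect to one conductance is standard in stochastic homogenization \cite{GO}, and our interpolation is in the spirit of the Lindeberg principle \cite{Ch}.

\section{Notation and Preliminaries on Networks}\label{sec:pre}

Let $n\ge2$, and let $\mathcal E_n$ be the set of pairs of distinct nodes in $[n]=\{1,\dots,n\}$. We write $\delta_i$ for the $i$-th unit vector, $|\cdot|$ for the Euclidean norm, $\preceq$ for the semidefinite order, and $\|M\|_*=\max_i\sum_j|M_{ij}|$. Inequalities between vectors are entrywise. The endpoints of a pair $e$ are always called $u$ and $v$, and $b_e=\delta_u-\delta_v$. The letters $c$ and $C$ denote positive universal constants whose values may change.

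\paragraph{Weighted graphs.} A weighted graph is a symmetric matrix $Y=(y_{ij})$ with entries in $[0,1]$ and zero diagonal. Its degrees are $\deg_i=\sum_jy_{ij}$, and its Laplacian is $L(Y)=\sum_ey_eb_eb_e^\top$. A simple graph $G$ is identified with its adjacency matrix $A$. For an edge $e$ of $G$, the \emph{effective resistance} $R_G(e)$ is the least $R$ such that
\[
(f_u-f_v)^2\le R\,f^\top L(A)f\qquad\text{for all }f\in\R^n.
\]
It does not increase when edges are added, and taking $f=\delta_u$ gives $R_G(e)\ge1/\deg_u$. Foster's theorem \cite{Fo}, applied to each connected component, gives
\begin{equation}\label{eq:foster}
\sum_{e\in E(G)}R_G(e)\le n-1.
\end{equation}

\subsection{Random Graphs Model}

Given a weighted graph $P=(p_{ij})$, we write $G\sim\mathbb G(n,P)$ if each pair $e$ is an edge with probability $p_e$, independently of the others. The expected degrees are $d_i=\sum_jp_{ij}$, and we always assume that they are positive. The model $\mathbb G(n,p)$ is the case $p_e=p$ for all $e$.

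We use two standard inequalities. By the Chernoff bounds \cite[Theorem 1.1]{DP}, if $X$ is a sum of independent $[0,1]$-valued variables and $\eta\in(0,1)$, then
\[
\PP(X<(1-\eta)\E X)\le\exp(-\eta^2\E X/2),\qquad \PP(X>(1+\eta)\E X)\le\exp(-\eta^2\E X/3).
\]
By the Harris inequality \cite[Theorem 2.15]{BLM}, if $f_1$ is a nondecreasing and $f_2$ a nonincreasing bounded function of finitely many independent real variables, then $\E(f_1f_2)\le\E(f_1)\E(f_2)$.

\subsection{Stopped Walks}

Fix a vector $s\in[0,1]^n$ and a node $o$. Let $H$ be a nonnegative matrix with row sums $1-\beta_i<1$. The \emph{stopped walk} of $H$ starts at $o$. From node $i$, it moves to $j$ with probability $H_{ij}$ and stops with probability $\beta_i$. Its expected number of visits to $i$ is $N_i=((I-H)^{-1})_{oi}$, and $\sum_iN_i\beta_i=1$. In particular, $\sum_iN_i\le T$ if $\beta_i\ge1/T$ for all $i$. The vector
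\[
x=(I-H)^{-1}\diag(\beta)s
\]
belongs to $[0,1]^n$, and $x_o$ is the expected value of $s$ at the node where the walk stops.

\begin{lemma}\label{lem:variance}
We have $\sum_iN_i\big(\sum_jH_{ij}(x_j-x_i)^2+\beta_i(s_i-x_i)^2\big)\le1/4$.
\end{lemma}
\begin{proof}
Since $x_i=\sum_jH_{ij}x_j+\beta_is_i$, the term in parentheses equals $\sum_jH_{ij}x_j^2-x_i^2+\beta_is_i^2$. As $N^\top(I-H)=\delta_o^\top$, the sum equals $\sum_iN_i\beta_is_i^2-x_o^2\le x_o-x_o^2\le 1/4$.
\end{proof}

A \emph{network} is a weighted graph $Y$ together with numbers $w_i>\deg_i$. For a network, we set $k_i=w_i-\deg_i$, $W=\diag(w)$, $K=\diag(k)$, and
\[
Q=W-Y=L(Y)+K,\qquad\Gamma=Q^{-1},\qquad g=\Gamma\delta_o.
\]
Its stopped walk is that of $H=W^{-1}Y$, so $(I-H)^{-1}=\Gamma W$ and $x=\Gamma Ks$. The Green matrix $\Gamma$ is symmetric and positive definite, and
\begin{equation}\label{eq:green}
N_i=w_ig_i,\qquad\sum_j\Gamma_{ij}k_j=1,\qquad Yg\le Wg,\qquad0\le\Gamma_{ij}\le\Gamma_{jj}.
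\end{equation}
The second relation follows from $Q\mathbf 1=k$, and the third from $Qg=\delta_o$. The last holds because $\Gamma_{ij}w_j$ is the expected number of visits to $j$ starting from $i$.

\section{Opinion Dynamics and Main Results}

Agent $i$ has an intrinsic opinion $s_i=x_i(0)\in[0,1]$ and a parameter $\alpha_i\in[0,1)$, both deterministic. For a graph $G$, let $\Pi(G)$ be the stochastic matrix with $\Pi_{ij}=A_{ij}/\deg_i$ if $\deg_i>0$, and $\Pi_{ii}=1$ if $i$ is isolated. With $H(G)=\diag(\alpha)\Pi(G)$ and $B=I-\diag(\alpha)$, the dynamics and their limit are
\[
x(G,t+1)=H(G)x(G,t)+Bs,\qquad x(G,\infty)=(I-H(G))^{-1}Bs.
\]
Throughout, $\bar\alpha\in(0,1)$ is an upper bound on the $\alpha_i$, $T=1/(1-\bar\alpha)$, and $d>0$ is a lower bound on the $d_i$. All of these may depend on $n$.

\subsection{Mean-Field Dynamics}

One can average the update matrix, as in \cite{GSV}, or the adjacency matrix, as in \cite{XJ,WXJ}. With $\hat\Pi_{ij}=p_{ij}/d_i$ and $\hat H=\diag(\alpha)\hat\Pi$, the corresponding stable opinions are
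\[
\bar x(\infty)=(I-\E(H(G)))^{-1}Bs,\qquad\hat x(\infty)=(I-\hat H)^{-1}Bs.
\]
We abbreviate them to $\bar x$ and $\hat x$. Our proofs work with $\hat x$, and the next lemma transfers the bounds to $\bar x$.

\begin{lemma}\label{lem:two}
{\normalfont(a)} In $\mathbb G(n,P)$ with $d>1$, we have $\|\bar x-\hat x\|_\infty\le\sqrt T/(2(d-1))$.

{\normalfont(b)} In $\mathbb G(n,p)$, we have $\|\bar x-\hat x\|_\infty\le(1-p)^{n-1}\le1/(np)$.
\end{lemma}
\begin{proof}
(a) For $i\ne j$ we have $\E(\Pi_{ij})=p_{ij}\E(1/(1+X))$, where $X=\deg_i-A_{ij}$ has mean in $[d_i-1,d_i]$. Moreover,
\[
\frac1{1+\E X}\le\E\Big(\frac1{1+X}\Big)=\int_0^1\E(z^X)\,dz\le\int_0^1\exp(-(1-z)\E X)\,dz\le\frac1{\E X}.
\]
Therefore,
\begin{equation}\label{eq:entries}
\frac{p_{ij}}{d_i+1}\le\E(\Pi_{ij})\le\frac{p_{ij}}{d_i-1},
\end{equation}
and so $|\E(\Pi_{ij})-\hat\Pi_{ij}|\le\min\{\E(\Pi_{ij}),\hat\Pi_{ij}\}/(d-1)$. For $\theta\in[0,1]$, consider the stopped walk of $H=(1-\theta)\hat H+\theta\E(H(G))$. The rows of $\E(\Pi)-\hat\Pi$ sum to zero, so
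\[
\Big|\frac{dx_o}{d\theta}\Big|=\Big|\sum_{i\neq j}N_i\alpha_i(\E(\Pi_{ij})-\hat\Pi_{ij})(x_j-x_i)\Big|
\le\frac1{d-1}\sum_{i,j}N_iH_{ij}|x_j-x_i|\le\frac{\sqrt T}{2(d-1)},
\]
by the Cauchy--Schwarz inequality and Lemma \ref{lem:variance}. Integrating over $\theta$ gives the claim.

(b) Let $q=(1-p)^{n-1}$. By symmetry, $\E(\Pi)=(1-q)\hat\Pi+qI$, and hence
\[
(I-\E(H(G)))(\bar x-\hat x)=q\diag(\alpha)(I-\hat\Pi)\hat x=qB(s-\hat x).
\]
The matrix $(I-\E(H(G)))^{-1}B$ is stochastic, so $\|\bar x-\hat x\|_\infty\le q$. Finally, $npq\le1$ because it is a binomial probability.
\end{proof}

\subsection{Formal Statement of Our Results}

Our first result concerns the model of \cite{GSV}.

\begin{theorem}\label{thm:ER}
Let $G\sim\mathbb G(n,p)$ with $p\in(0,1]$. For all $\alpha\in[0,1)^n$ and $x(0)\in[0,1]^n$,
\[
\|\E(x(G,\infty))-\bar x(\infty)\|_\infty\le\frac{31}{np}.
\]
Conversely, there are universal constants $c,C>0$ such that, whenever $C/n\le p\le1/2$, the left-hand side is at least $c/(np)$ for some $\alpha$ and $x(0)$.
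\end{theorem}

The next two results determine the worst-case error for arbitrary edge probabilities.

\begin{theorem}\label{thm:general}
There is a universal constant $C$ with the following property. Let $G\sim\mathbb G(n,P)$, and suppose that $d_i\ge d$ and $\alpha_i\le\bar\alpha<1$ for every $i$. Then, for all $x(0)\in[0,1]^n$,
\[
\|\E(x(G,\infty))-\bar x(\infty)\|_\infty\le\frac{C}{d\sqrt{1-\bar\alpha}}.
\]
The same bound holds with $\hat x(\infty)$ in place of $\bar x(\infty)$.
\end{theorem}

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ such that, for every integer $d\ge1$ and every $\bar\alpha\in[1/2,1)$, some instance satisfying the hypotheses of Theorem \ref{thm:general} has
\[
\|\E(x(G,\infty))-\bar x(\infty)\|_\infty\ge c\min\Big\{1,\frac1{d\sqrt{1-\bar\alpha}}\Big\}.
\]
The same instance satisfies this bound with $\hat x(\infty)$ in place of $\bar x(\infty)$.
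\end{theorem}

We prove Theorem \ref{thm:ER} in Section \ref{sec:ER} and the other two in Section \ref{sec:general}. All the stable opinions are continuous in $\alpha\in[0,1)^n$, so in proving the upper bounds we assume that $\alpha_i>0$ for all $i$. We then set
\[
\kappa_i=\frac1{\alpha_i}-1,\qquad K_e=\kappa_u\delta_u\delta_u^\top+\kappa_v\delta_v\delta_v^\top,\qquad Q_e=b_eb_e^\top+K_e.
\]
A network with $w_i=\deg_i/\alpha_i$ has $k_i=\kappa_i\deg_i$, $K=\sum_ey_eK_e$, and $Q=\sum_ey_eQ_e$. In this notation, the stable opinions satisfy
\begin{equation}\label{eq:linear}
\sum_eA_e\big(Q_ex(G,\infty)-K_es\big)=0,\qquad\sum_ep_e\big(Q_e\hat x-K_es\big)=0.
\end{equation}
The first equation holds for every graph, since the row of an isolated node reads $0=0$.

\section{Mean-Field Approximation without Uniform Stubbornness}\label{sec:ER}

We deduce Theorem \ref{thm:ER} from the following more general statement, which gives the order $1/(np)$ whenever all edge probabilities are comparable to $p$.

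\begin{theorem}\label{thm:comparable}
Let $G\sim\mathbb G(n,P)$ with $p_e\ge p>0$ for all $e\in\mathcal E_n$, and let $D=\max_id_i$. For all $\alpha\in[0,1)^n$ and $x(0)\in[0,1]^n$,
\[
\|\E(x(G,\infty))-\hat x(\infty)\|_\infty\le\frac6{np}\Big(1+\frac{4D}{np}\Big).
\]
\end{theorem}

We start with a bound on the effect of one edge that does not depend on $\alpha$.

\begin{lemma}\label{lem:edge}
For every graph $G$ and every edge $e$ of $G$, we have $\|x(G,\infty)-x(G-e,\infty)\|_\infty\le3R_G(e)$.
\end{lemma}
\begin{proof}
The two vectors agree outside the component of $e$, so we may assume that $G$ is connected. Consider the network with $Y=A$ and $w_i=\deg_i/\alpha_i$, and let $z=x(G-e,\infty)$. Subtracting the equations \eqref{eq:linear} for the two graphs gives
\[
x(G,\infty)-z=-(z_u-z_v)\Gamma b_e-\Gamma K_e(z-s).
\]
By \eqref{eq:green}, $\kappa_u\Gamma_{iu}\le1/\deg_u\le R_G(e)$ for every $i$, and likewise for $v$. Thus the last term has $\ell_\infty$-norm at most $2R_G(e)$.

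Let $f=\Gamma b_e$. By \eqref{eq:green}, $f_u\ge0\ge f_v$. Outside $\{u,v\}$ we have $f_i=(Hf)_i$, and the row sums of $H$ are less than one, so $\max_i|f_i|$ is attained at $u$ or $v$. Hence $\|f\|_\infty\le f_u-f_v$. Finally,
\[
f_u-f_v=f^\top Qf\ge f^\top L(A)f\ge(f_u-f_v)^2/R_G(e),
\]
so $f_u-f_v\le R_G(e)$. Since $|z_u-z_v|\le1$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:comparable}]
Write $x=x(G,\infty)$ and $\Delta_e=x(G+e,\infty)-x(G-e,\infty)$, where $G+e$ and $G-e$ are obtained by forcing $e$ to be present or absent. By independence,
\[
\E(A_ex)=p_e\E(x)+p_e(1-p_e)\E(\Delta_e).
\]
Let $Q$, $K$, and $g$ refer to the deterministic network with $Y=P$ and $w_i=d_i/\alpha_i$. Taking expectations in \eqref{eq:linear}, we obtain
\begin{equation}\label{eq:exact}
Q(\E(x)-\hat x)=-\sum_ep_e(1-p_e)Q_e\E(\Delta_e).
\end{equation}

Couple $G$ with a subgraph $G'\sim\mathbb G(n,p)$. By symmetry and \eqref{eq:foster}, every pair $e$ satisfies $\binom n2p\,\E(R_{G'+e}(e))\le n-1$. Since $R_{G+e}(e)\le R_{G'+e}(e)$, Lemma \ref{lem:edge} gives $\E\|\Delta_e\|_\infty\le6/(np)$. Multiplying \eqref{eq:exact} by $g^\top$ and using $\sum_ik_ig_i=1$, we get
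\[
|\E(x_o)-\hat x_o|\le\frac6{np}\sum_ep_e\big(2|g_u-g_v|+\kappa_ug_u+\kappa_vg_v\big)=\frac6{np}\Big(1+2\sum_ep_e|g_u-g_v|\Big).
\]

To bound the last sum, let $f$ be obtained from $g$ by subtracting the average of its entries, and let $L'$ be the Laplacian of the weights $p_e-p$. Then
\[
(npI+L')f=L(P)g=\delta_o-Kg,
\]
and the right-hand side has $\ell_1$-norm at most $2$. The matrix $(npI+L')^{-1}$ is the Green matrix of a network. By \eqref{eq:green}, it is nonnegative and its row and column sums equal $1/(np)$. Therefore $\|f\|_1\le2/(np)$, and $\sum_ep_e|g_u-g_v|\le D\|f\|_1\le2D/(np)$. As $o$ was arbitrary, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ER}]
The upper bound follows from Theorem \ref{thm:comparable}, with $D\le np$, and Lemma \ref{lem:two}(b).

For the lower bound, let $n\ge5$ and $p\le1/2$, and take $s=\delta_o$ and $\alpha_i=1/4$ for all $i$. Then $x_o(G,\infty)=\frac34\sum_{\ell\ge0}4^{-\ell}(\Pi^\ell)_{oo}$, and the same formula with $\hat\Pi$ gives $\hat x_o$. The entry $(\Pi^2)_{oo}$ equals one if $o$ is isolated, and otherwise it is the average of $1/\deg_j$ over the neighbors $j$ of $o$. Conditioning on the edges at $o$ and applying Jensen's inequality gives $\E((\Pi^2)_{oo})\ge1/\nu$, where $\nu=1+(n-2)p\le n/2$. On the other hand, $\hat\Pi_{oo}=0$ and $(\hat\Pi^\ell)_{oo}\le1/(n-1)$ for $\ell\ge2$. Hence
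\[
\E(x_o(G,\infty))-\hat x_o\ge\frac3{64}\Big(\frac1\nu-\frac4{3(n-1)}\Big)\ge\frac1{128\nu}.
\]
By Lemma \ref{lem:two}(b), $|\bar x_o-\hat x_o|\le2\exp(-np)$, and the claim follows once $np$ exceeds a large enough constant.
\end{proof}

\section{Mean-Field Approximation for Arbitrary Edge Probabilities}\label{sec:general}

\subsection{The Upper Bound}

Let $m=d/4$. The error is always at most one, so in proving Theorem \ref{thm:general} we may assume that
\begin{equation}\label{eq:range}
m\ge4\qquad\text{and}\qquad T\le m^2.
\end{equation}
Since $d$ is unrelated to $n$, the graph may contain many nodes of very small degree. We modify the dynamics at these nodes. Let
\[
\varphi(r)=\begin{cases}m+r^2/(4m)&\text{if }0\le r\le2m,\\ r&\text{if }r\ge2m.\end{cases}
\]
This function is continuously differentiable, with $\varphi(r)\ge\max\{r,m\}$ and $0\le\varphi'\le1$. In this subsection, every weighted graph $Y$ is made into a network by setting $w_i=\varphi(\deg_i)/\alpha_i$, and the notation of Section \ref{sec:pre} refers to that network. We have
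\begin{equation}\label{eq:basic}
w_i\ge\frac m{\alpha_i},\qquad\deg_i\le\alpha_iw_i,\qquad k_i\ge\max\Big\{\kappa_i\deg_i,\frac{w_i}T\Big\},\qquad\sum_j\Gamma_{ij}w_j\le T.
\end{equation}

Fix $o$ and let $F(Y)=x_o$. Then $F$ is continuously differentiable on $[0,1]^{\mathcal E_n}$, and $F(P)=\hat x_o$. The \emph{$e$-segment} through $Y$ consists of the weighted graphs obtained by letting $y_e$ range over $[0,1]$ while the other weights stay fixed. Write $\partial_e$ for the derivative in $y_e$, and let $\omega_e(Y)$ be the maximum minus the minimum of $\partial_eF$ on this segment.

\begin{lemma}\label{lem:interpolation}
Let $Y(t)=(1-t)P+tA$. Then
\[
|\E(F(A))-F(P)|\le\int_0^1\E\Big(\sum_ey_e(t)\,\omega_e(Y(t))\Big)dt.
\]
\end{lemma}
\begin{proof}
The derivative of $\E(F(Y(t)))$ is $\sum_e\E\big((A_e-p_e)\partial_eF(Y(t))\big)$. Averaging first over $A_e$ bounds the absolute value of the term of $e$ by $p_e(1-p_e)\E(\omega_e(Y(t)))$. The variable $y_e(t)$ has mean $p_e$ and is independent of $\omega_e(Y(t))$, so this is at most $\E(y_e(t)\omega_e(Y(t)))$.
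\end{proof}

Let $\cL=\{i:\deg_i<2m+1\}$ be the set of \emph{low} nodes of $Y$, and let $\cR$ be the set of pairs with no low endpoint. We first bound $\sum_{e\in\cR}y_e\omega_e$ for an arbitrary, deterministic $Y$. Expanding $\Gamma=\sum_{\ell\ge0}H^\ell W^{-1}$, we write
\begin{equation}\label{eq:split}
\Gamma=W^{-1}+W^{-1}YW^{-1}+\Lambda,\qquad\Lambda=\sum_{\ell\ge2}H^\ell W^{-1}=H\Gamma H^\top,
\end{equation}
and we set $\lambda_e=b_e^\top\Lambda b_e$. The next lemma is our weighted version of Foster's theorem. Although the weights $y_e(g_u+g_v)$ can have a total of order $T$, the weighted sum of the $\lambda_e$ obeys the same bound as a single $\lambda_e$.

\begin{lemma}\label{lem:foster}
For every $Y$, we have $0\le\lambda_e\le2T/m^2$ for all $e$, and
\[
\sum_ey_e(g_u+g_v)\lambda_e\le\frac{2T}{m^2}.
\]
\end{lemma}
\begin{proof}
Since $Q\succeq K\succeq W/T$, we have $\Gamma\preceq TW^{-1}$. Using $y_{ij}\le1$ and \eqref{eq:basic},
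\[
\Lambda_{ii}\le T\sum_j\frac{y_{ij}^2}{w_i^2w_j}\le\frac T{m^2}.
\]
The matrix $\Lambda$ is positive semidefinite and has nonnegative entries, so $0\le\lambda_e\le\Lambda_{uu}+\Lambda_{vv}\le2T/m^2$. Next, by $\deg_i\le w_i$ and $Yg\le Wg$,
\begin{align*}
\sum_ey_e(g_u+g_v)\lambda_e&=\sum_{i,j}g_iy_{ij}(\Lambda_{ii}+\Lambda_{jj}-2\Lambda_{ij})\\
&=\sum_i\big(g_i\deg_i+(Yg)_i\big)\Lambda_{ii}-2\sum_ig_i(Y\Lambda)_{ii}\le2\sum_ig_i(Q\Lambda)_{ii}.
\end{align*}
Now $Q\Lambda=W(I-H)\Lambda=WH^2W^{-1}$, whose $i$-th diagonal entry is $\sum_jH_{ij}H_{ji}\le1/m$. Since $\sum_ig_i\le T/m$ by \eqref{eq:basic}, the result follows.
\end{proof}

Let $M_e$ be the $n\times3$ matrix with columns $b_e$, $\sqrt{\kappa_u}\delta_u$, and $\sqrt{\kappa_v}\delta_v$, so that $Q_e=M_eM_e^\top$. The derivatives of $F$ will be expressed through
\[
S_e=M_e^\top\Gamma M_e,\qquad\gamma_e=M_e^\top g,\qquad\xi_e=\big(x_u-x_v,\ \sqrt{\kappa_u}(x_u-s_u),\ \sqrt{\kappa_v}(x_v-s_v)\big)^\top.
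\]
Note that $Q_ex-K_es=M_e\xi_e$.

\begin{lemma}\label{lem:energy}
For every $Y$, we have $\sum_{e\in\cR}y_e(g_u+g_v)|\xi_e|^2\le1/2$.
\end{lemma}
\begin{proof}
Let $V_i=\sum_jy_{ij}(x_j-x_i)^2+k_i(x_i-s_i)^2$. Lemma \ref{lem:variance} says that $\sum_ig_iV_i\le1/4$. For $i\notin\cL$ we have $k_i=\kappa_i\deg_i$, so the sum in the statement is at most
\[
\sum_ig_iV_i+\sum_{i\notin\cL}\kappa_i(x_i-s_i)^2(Yg)_i\le\frac14+\sum_{i\notin\cL}g_i\kappa_iw_i(x_i-s_i)^2.
\]
For such $i$, we also have $\kappa_iw_i=k_i+k_i^2/\deg_i$. The Cauchy--Schwarz inequality, applied to the equation $k_i(x_i-s_i)=\sum_jy_{ij}(x_j-x_i)$, gives
\[
\frac{k_i^2}{\deg_i}(x_i-s_i)^2\le\sum_jy_{ij}(x_j-x_i)^2.
\]
Thus $\kappa_iw_i(x_i-s_i)^2\le V_i$, and the remaining sum is also at most $1/4$.
\end{proof}

\begin{proposition}\label{prop:regular}
For every $Y$, we have $\sum_{e\in\cR}y_e\omega_e(Y)\le C\sqrt T/m$.
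\end{proposition}
\begin{proof}
Fix $e\in\cR$. On the whole $e$-segment through $Y$, both endpoints of $e$ have degree at least $2m$. Hence $\partial_eQ=Q_e$ and $\partial_eK=K_e$ there, which gives $\partial_e\Gamma=-\Gamma Q_e\Gamma$ and $\partial_ex=-\Gamma M_e\xi_e$. It follows that
\begin{equation}\label{eq:ode}
\partial_eS_e=-S_e^2,\qquad\partial_e\gamma_e=-S_e\gamma_e,\qquad\partial_e\xi_e=-S_e\xi_e,
\end{equation}
and that $\partial_eF=-\gamma_e^\top\xi_e$ and $\partial_e^2F=2\gamma_e^\top S_e\xi_e$.

The matrix $S_e$ is positive semidefinite, so its operator norm is at most $\sigma_e=\tr(S_e)$. On the segment, \eqref{eq:green} gives $\kappa_u\Gamma_{uu}\le1/\deg_u\le1/(2m)$, and likewise for $v$. Also, \eqref{eq:split} gives $b_e^\top\Gamma b_e\le1/w_u+1/w_v+\lambda_e\le 1/m+\lambda_e$. Therefore,
\begin{equation}\label{eq:sigma}
\sigma_e=b_e^\top\Gamma b_e+\kappa_u\Gamma_{uu}+\kappa_v\Gamma_{vv}\le\frac2m+\lambda_e\le3,
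\end{equation}
where the last step uses Lemma \ref{lem:foster} and \eqref{eq:range}. By \eqref{eq:ode}, we then have $|\partial_e\sigma_e|\le3\sigma_e$, $|\partial_e\gamma_e|\le3|\gamma_e|$, and $|\partial_e\xi_e|\le3|\xi_e|$. Gr\"onwall's inequality shows that each of $\sigma_e$, $|\gamma_e|$, and $|\xi_e|$ varies by a factor of at most $\exp(3)$ on the segment. Consequently,
\begin{equation}\label{eq:omega}
\omega_e(Y)\le2\exp(9)\,\sigma_e|\gamma_e||\xi_e|,
\end{equation}
where here and below all quantities are evaluated at $Y$.

Let $a_e=g_u/\alpha_u+g_v/\alpha_v=g_u+g_v+\kappa_ug_u+\kappa_vg_v$. Then
\[
|\gamma_e|^2=(g_u-g_v)^2+\kappa_ug_u^2+\kappa_vg_v^2\le(g_u+g_v)a_e.
\]
By \eqref{eq:basic} and Lemma \ref{lem:foster},
\[
\sum_ey_ea_e\le\sum_iw_ig_i\le T,\qquad\sum_ey_ea_e\lambda_e\le\frac{2T}{m^2}\Big(1+\sum_ik_ig_i\Big)=\frac{4T}{m^2}.
\]
Since $\lambda_e\le2$, inequality \eqref{eq:sigma} yields $\sigma_e^2\le8/m^2+4\lambda_e$, and so $\sum_{e\in\cR}y_ea_e\sigma_e^2\le24T/m^2$. By the Cauchy--Schwarz inequality and Lemma \ref{lem:energy},
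\[
\sum_{e\in\cR}y_e\sigma_e|\gamma_e||\xi_e|\le\Big(\sum_{e\in\cR}y_ea_e\sigma_e^2\Big)^{1/2}\Big(\sum_{e\in\cR}y_e(g_u+g_v)|\xi_e|^2\Big)^{1/2}\le\frac{\sqrt{12T}}m.
\]
Together with \eqref{eq:omega}, this proves the proposition.
\end{proof}

For the remaining pairs a first-order estimate suffices, because the walk rarely visits a low node. The next two lemmas make this precise.

\begin{lemma}\label{lem:lowpairs}
For every $Y$, we have $\sum_{e\notin\cR}y_e\omega_e(Y)\le8(1+4T/m)\sum_{i\in\cL}N_i$.
\end{lemma}
\begin{proof}
The equation $Qx=Ks$ can be written as $w_i(x_i-s_i)=\sum_jy_{ij}(x_j-s_i)$, which implies $|x_i-s_i|\le\alpha_i$. Differentiating it shows that $Q\,\partial_ex$ vanishes outside $\{u,v\}$, and that
\[
(Q\,\partial_ex)_u=(x_v-s_u)-\frac{\varphi'(\deg_u)}{\alpha_u}(x_u-s_u)\in[-2,2].
\]
The same bound holds at $v$. Thus $|\partial_eF|\le2(g_u+g_v)$ at every weighted graph.

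Let tildes refer to any other point of the $e$-segment through $Y$. Then $\tilde g-g=\tilde\Gamma(Q-\tilde Q)g$. The vector $(Q-\tilde Q)g$ vanishes outside $\{u,v\}$, and its entry at $j\in\{u,v\}$ has absolute value at most $(g_u+g_v)/\alpha_j$. By \eqref{eq:basic}, $\tilde\Gamma_{ij}\le T\alpha_j/m$. Hence $\|\tilde g-g\|_\infty\le2T(g_u+g_v)/m$, and
\[
\omega_e(Y)\le4(1+4T/m)(g_u+g_v).
\]
To finish, note that $\sum_{e\notin\cR}y_e(g_u+g_v)\le\sum_{i\in\cL}(g_i\deg_i+(Yg)_i)\le2\sum_{i\in\cL}N_i$ by \eqref{eq:green}.
\end{proof}

\begin{lemma}\label{lem:harris}
For every $t\in[0,1]$, the network of $Y(t)$ satisfies $\E\big(\sum_{i\in\cL}N_i\big)\le T^2\exp(-d/32)$.
\end{lemma}
\begin{proof}
Let $h_i$ be the probability that the stopped walk visits $i$, so that $h_i\le N_i\le Th_i$. We claim that $h_i$ is nondecreasing in the weights of the pairs containing $i$. Let $r_\ell(j)$ be the probability of reaching $i$ from $j$ within $\ell$ steps. Then $r_0=\delta_i$, $r_\ell(i)=1$, and for $j\ne i$,
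\[
r_{\ell+1}(j)=\frac{\alpha_j}{\varphi(\deg_j)}\Big(y_{ij}+\sum_{j'\ne i}y_{jj'}r_\ell(j')\Big).
\]
The right-hand side is nondecreasing in the values $r_\ell(j')\in[0,1]$. With these values fixed, it is also nondecreasing in $y_{ij}$, because $\varphi'\le1$ and the term in parentheses is at most $\varphi(\deg_j)$. It involves no other pair containing $i$. The claim follows by induction on $\ell$, letting $\ell\to\infty$.

The indicator of $\{i\in\cL\}$ is a nonincreasing function of the same weights and does not depend on the others. The weights of $Y(t)$ are independent, so the Harris inequality, applied conditionally on the other weights, gives
\[
\E(N_i\mathbf 1_{\{i\in\cL\}})\le T\,\E(h_i\mathbf 1_{\{i\in\cL\}})\le T\,\E(h_i)\PP(i\in\cL)\le T\,\E(N_i)\PP(i\in\cL).
\]
The degree of $i$ in $Y(t)$ has mean $d_i$, and $2m+1\le3d_i/4$. The Chernoff bound gives $\PP(i\in\cL)\le\exp(-d/32)$. We conclude by summing over $i$ and using $\sum_iN_i\le T$.
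\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
The stopped walks of $H(G)$ and of the network of $A$ have the same transition and stopping probabilities outside $\cL$. Coupling them until they visit $\cL$ gives $|x_o(G,\infty)-F(A)|\le\sum_{i\in\cL}N_i$. Combining this with Proposition \ref{prop:regular} and Lemmas \ref{lem:interpolation}, \ref{lem:lowpairs}, and \ref{lem:harris}, we obtain
\[
|\E(x_o(G,\infty))-\hat x_o|\le\frac{C\sqrt T}m+\Big(9+\frac{32T}m\Big)T^2\exp(-d/32).
\]
By \eqref{eq:range}, the last term is $O(d^5\exp(-d/32))=O(1/d)$. This proves the bound for $\hat x$, and Lemma \ref{lem:two}(a) gives it for $\bar x$.
\end{proof}

\subsection{The Lower Bound}

A walk that has crossed an edge of very small probability can cross it again in $G$, whereas a mean-field walk almost never does so. We use this to create a bias of order $1/d$ in each of about $T$ binary choices, and we detect the total bias with a majority function.

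\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\ell$ be the largest odd integer not exceeding $T$. Since $T\ge2$, we have $\ell\ge T/3$ and $\bar\alpha^{2\ell}\ge(1-1/T)^{2T}\ge1/16$. For a large integer $M$, build a tree of depth $2\ell$ with root $o$ as follows.
\begin{enumerate}
\item Each node at an even depth less than $2\ell$ has $M^2$ \emph{left} children and $M^2$ \emph{right} children. The corresponding edges have probability $1/M$.
\item Each left node has $M$ children, and each right node has $d$ children. The corresponding edges have probability one.
\end{enumerate}
Pairs of leaves have probability one, and all remaining pairs have probability zero. For large $M$, every expected degree is at least $d$. Set $\alpha_i=0$ at the leaves and $\alpha_i=\bar\alpha$ elsewhere, so the stopped walks never use an edge between leaves. Set $s_i=1$ at the leaves with more than $\ell/2$ right ancestors, and $s_i=0$ at all other nodes.

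Label each node by its depth and by the sequence of left and right types on its path from the root. The set of labels is finite and independent of $M$, and $\alpha_i$ and $s_i$ depend only on the label of $i$. In each case below, the transition probabilities between labels converge as $M\to\infty$, uniformly over the nodes that the walk can visit. The length of the walk has a geometric tail, uniformly in $M$. Hence the stable opinion of $o$ converges to the corresponding value for the limiting chain on labels.

Consider first $\hat\Pi$ and $\E(\Pi)$. In the limit, an internal node at even depth moves to a left or a right child with probability $1/2$ each, and a node at odd depth moves to a child with probability one. As $\ell$ is odd, both $\hat x_o$ and $\bar x_o$ converge to $\bar\alpha^{2\ell}/2$.

Now consider $\Pi(G)$. The number of nodes is polynomial in $M$. By the Chernoff bounds, with probability $1-o(1)$, every internal node at even depth is adjacent to $M+O(M^{2/3})$ children of each type. Every visited node other than the root is adjacent to its parent. The limiting transitions are therefore the same as before, except that a right node returns to its parent with probability $1/(d+1)$. Summing over the number of such returns, the stopped walk advances from one even depth to the next through a left node with probability
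\[
a=\frac{\bar\alpha^2/2}{1-\bar\alpha^2/(2d+2)},
\]
and through a right node with probability $ad/(d+1)$. These probabilities sum to at most $\bar\alpha^2$, since advancing takes at least two steps. Conditionally on reaching a leaf, the $\ell$ choices are independent, and each is right with probability $q=d/(2d+1)$. Writing $\psi(z)=\PP(\mathrm{Bin}(\ell,z)>\ell/2)$, we get
\[
\lim_{M\to\infty}\big(\bar x_o-\E(x_o(G,\infty))\big)\ge\bar\alpha^{2\ell}\big(\psi(1/2)-\psi(q)\big),
\]
and the same holds for $\hat x_o$. By Stirling's formula,
\[
\psi'(z)=\ell\binom{\ell-1}{(\ell-1)/2}\big(z(1-z)\big)^{(\ell-1)/2}\ge c\sqrt\ell\qquad\text{for }\Big|z-\frac12\Big|<\frac1{2\sqrt\ell}.
\]
Since $1/2-q=1/(4d+2)$, the limit is at least $c\min\{1,\sqrt T/d\}$. Taking $M$ large enough completes the proof.
\end{proof}

\subsection{General Matrix Functions}

We close by extending \cite[Theorem 4.1]{GSV} to arbitrary edge probabilities. As in that work, we single out the walks without repeated nodes. A lower bound on their weights makes it unnecessary to count the other walks.

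\begin{proposition}\label{prop:matrix}
Under the hypotheses of Theorem \ref{thm:general}, let $\phi(z)=\sum_{\ell\ge0}\phi_\ell z^\ell$ have convergence radius larger than $\bar\alpha$. Then
\[
\|\E(\phi(H(G)))-\phi(\E(H(G)))\|_*\le\frac1d\sum_{\ell\ge0}\ell(\ell+3)|\phi_\ell|\bar\alpha^\ell.
\]
\end{proposition}
\begin{proof}
Fix $o$ and $\ell$. On sequences $v_0=o,v_1,\dots,v_\ell$, consider the two probability distributions
\[
\E\Big(\prod_{r<\ell}\Pi_{v_rv_{r+1}}\Big)\qquad\text{and}\qquad\prod_{r<\ell}\E(\Pi_{v_rv_{r+1}}).
\]
On a sequence of distinct nodes, both are at least $\prod_{r<\ell}p_{v_rv_{r+1}}/(d_{v_r}+2)$. For the second, this follows from the lower bound in \eqref{eq:entries}, which holds for all $d_i>0$. For the first, condition on the edges of the sequence being present. The degree of $v_r$ then has mean at most $d_{v_r}+2$, and Jensen's inequality applies to the convex function $(z_r)\mapsto\prod_rz_r^{-1}$.

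At step $r$, only $r$ earlier nodes are excluded, so the factors $p_{v_rj}/(d_{v_r}+2)$ over the allowed nodes $j$ sum to at least $1-(r+2)/d$. The common lower bound thus has total mass at least $1-\ell(\ell+3)/(2d)$, and the two distributions are at $\ell_1$-distance at most $\ell(\ell+3)/d$. Weighting each sequence by $\prod_{r<\ell}\alpha_{v_r}\le\bar\alpha^\ell$ gives
\[
\|\E(H(G)^\ell)-\E(H(G))^\ell\|_*\le\ell(\ell+3)\bar\alpha^\ell/d.
\]
It remains to multiply by $|\phi_\ell|$ and sum over $\ell$.
\end{proof}

\section{Final Remarks}

In Erd\H{o}s--R\'enyi graphs, a diverging expected degree is enough for the mean-field approximation of the expected stable opinion. For general independent edges, the condition that guarantees it is $d^2(1-\bar\alpha)\to\infty$, and this condition cannot be weakened. These statements concern the expectation; a single realization can be far from it at some nodes, such as isolated ones.

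Some questions remain. The instances of Theorem \ref{thm:lower} are very large, and we have not determined the worst-case error when $n$ is also prescribed. Theorem \ref{thm:general} applies conditionally on the positions in a geometric model whose edges are independent given those positions, but it does not treat the average over positions. Finally, Lemmas \ref{lem:edge} and \ref{lem:foster} rely on the symmetry of the Green matrix, so optimal bounds for directed graphs would need a different argument.

\end{document}
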